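# Inside the Residual Set of Model-Free Optimization on Compact Manifolds: Realizing Arbitrary Dynamics with Geodesic Dithers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order algorithms based on geodesic dithers are certified to reach a small neighborhood of the minimizers of a cost. We ask what their average dynamics can do inside that neighborhood, and show that they can approximate any flow of suitable dimension. For sinusoidal dithers on a manifold of dimension $n\ge3$, every vector field on $\mathbb R^n$ that is affine in one variable appears, to any accuracy, near the unique minimizer of a locally polynomial cost. This includes all flows in dimension $n-1$, and the Lorenz system on $\mathrm{SO}(3)$. When the minimizers form a submanifold satisfying an explicit algebraic condition, the drift along it can be any prescribed vector field. Rotation-invariant dithers exclude such behavior in flat space, but curvature restores it: for every such dither, every flow on a closed manifold occurs on $\mathrm{SO}(m)$ and on $(\mathbb S^2)^m$ for large $m$. In each result, a single cost works for all sufficiently small dither amplitudes.

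## I. Introduction

Consider the problem
$$\min\ \phi(z)\quad\text{subject to}\quad z\in M,\tag{1}$$
where $(M,g)$ is a compact Riemannian manifold and the smooth cost $\phi$ is accessible only through evaluations. Ochoa and Poveda [1] address (1) by combining geodesic dithers [2] with a hybrid rule that switches between warped copies of $\phi$. Their main theorem gives global practical stability: solutions approach a *residual set* around the minimizer, which shrinks as the tuning parameters tend to zero. Recent stochastic algorithms on manifolds also come with practical guarantees [3].

Near the minimizer no switching occurs, and the model-based algorithm being emulated is a gradient flow. This suggests a question. *Does the model-free algorithm, on average, also settle down? If not, which motions can the residual set contain?*

The known results point toward simple behavior. At a nondegenerate minimizer, the average system has an exponentially stable equilibrium [2], [4]. In Euclidean space, a spherical dither gives exactly the gradient of a smoothed cost [5]. Riemannian versions, which sample the surface measure of a geodesic sphere, appear in [6]. When minimizers are not isolated, Gaussian dithers favor those with small Hessian trace [7], [8]. On manifolds, the estimation error has been bounded in norm [9], [10], but such bounds do not describe the dynamics it creates.

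We show that, at degenerate minimizers, these dynamics can be prescribed.

1. For the sinusoidal dithers of [1], with any of the frequencies allowed there and almost any phases, we approximate every vector field on $\mathbb R^n$ that is affine in one variable. The cost satisfies all the standing assumptions of [1] (Theorem 3.1).
2. Along a suitable submanifold of minimizers, the leading drift can be any vector field. For dither amplitude $a$, its speed is of order $a^2$ when it is caused by the shape of the dither, and of order $a^4$ or $a^6$ when it is caused by curvature (Theorem 3.2).
3. The curvature mechanism also operates near a unique minimizer (Theorem 3.3).

Realization theorems are known for other classes of equations, including competitive systems [11], scalar parabolic equations [12], and potential wells [13]. We borrow from [12] the strategy of first realizing finite jets. To our knowledge, no such theorem has been published for a fixed dithering algorithm in which only the cost varies.

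Section II collects preliminaries. Section III states the results and their applications, Section IV contains the proofs, and Section V concludes.

## II. Preliminaries

### A. Notation

The manifold $M$ is compact, connected, boundaryless, and of dimension $n$. We write $\exp$, $\nabla$ and $\mathrm{Ric}$ for its exponential map, connection and Ricci tensor. The Jacobi operator is $R_x=R(\cdot,x)x$. The directional derivative of a polynomial $Q$ along $T$ is $\partial_TQ$. For smooth functions, $O(a^j)$ denotes $a^j$ times a smooth function, so these relations can be differentiated in the other variables.

Define the volume density $\Theta_z$ by $\exp_z^*\mathrm{vol}=\Theta_z(v)\,dv$. By [14],
$$\log\Theta_z(v)=-\tfrac16\mathrm{Ric}(v,v)-\tfrac1{12}\nabla_v\mathrm{Ric}(v,v)-\tfrac1{40}\nabla^2_{v,v}\mathrm{Ric}(v,v)-\tfrac1{180}\operatorname{tr}R_v^2+O(|v|^5).\tag{2}$$

### B. Geodesic Dithers and Average Dynamics

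**Dithers:** A *dither* consists of a smooth frame $E_1,\dots,E_n$ on an open set $U\subset M$ and a compactly supported probability measure $\mu$ on $\mathbb R^n$ with mean zero and identity covariance. Let $\mu_z$ be the image of $\mu$ under $\xi\mapsto\sum\xi_iE_i(z)$. Gradients, norms and orthogonal complements refer to the inner product $\langle\cdot,\cdot\rangle$ that makes the frame orthonormal.

Given a bounded continuous signal $\xi(t)$ with limiting distribution $\mu$, the zeroth-order dynamics are
$$\dot z=-\frac1a\,\phi(\exp_z av)\,v,\qquad v=\sum_i\xi_i(t/\varepsilon)E_i(z).\tag{3}$$
For fixed $a$ and $\varepsilon\to0$, their solutions converge on bounded time intervals [15] to those of the *average dynamics*
$$\dot z=-F_a\phi(z),\qquad F_a\phi(z):=\frac1a\int\phi(\exp_z av)\,v\,d\mu_z(v).\tag{4}$$
Our theorems concern (4).

The dither is *symmetric* if $\mu$ is invariant under $\xi\mapsto-\xi$. Then $F_a\phi$ is smooth and even in $a$, and
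$$F_a\phi=\operatorname{grad}\phi+\frac{a^2}6\int\nabla^3\phi(v,v,v)\,v\,d\mu_z+O(a^4).\tag{5}$$

**Sinusoidal dithers:** These are given by $\xi_i(t)=\sqrt2\cos(\omega_it+\vartheta_i)$. With a coordinate frame and $\varepsilon_a=\sqrt2a$, equation (3) is the flow used in [1]. The frequencies there are distinct and have rational ratios. After relabeling and rescaling time, they are integers $0<\omega_1<\dots<\omega_n$ with greatest common divisor one. We call the phases *regular* if

- $\dot\xi(t)\ne0$ for all $t$, and
- $\vartheta_i+\vartheta_j-\vartheta_n\notin\pi\mathbb Z$ whenever $\omega_i+\omega_j=\omega_n$.

For $n\ge2$, regular phases form an open set of full measure.

**Isotropic dithers:** The dither is *isotropic* if $\mu$ is $\mathrm O(n)$-invariant and the frame is $g$-orthonormal. Then $\mu_z$ does not depend on the frame, and (4) is defined on $U=M$. Put
$$\kappa_j:=\frac{\int|v|^{2j}\,d\mu}{n(n+2)\cdots(n+2j-2)}.$$
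If $Z$ is a standard Gaussian vector and $p$ is a form of degree $2j$, then
$$\int p\,d\mu=\kappa_j\,\mathbb E\,p(Z).\tag{6}$$

**Admissible costs:** We call $\phi$ *admissible* if it satisfies the standing assumptions of [1]:

- It has a unique minimizer and finitely many critical values $\phi_1<\phi_2<\cdots$.
- For some $\gamma\in(\phi_1,\phi_2)$ and $\delta>0$, there are finitely many diffeomorphisms $S_q$, equal to the identity on $\{\phi<\gamma\}$, with the following property. At every critical point $z$ of $\phi\circ S_q$ other than the minimizer, some $p$ satisfies $\phi(S_pz)+\delta<\phi(S_qz)$.

Near the minimizer and for small $a$, the hybrid algorithm of [1] cannot jump and coincides with (3).

### C. Invariant Manifolds

We use two classical results.

**(F1) Persistence** [16], [17]. Let $X_\lambda$ be a vector field that is $C^r$ jointly in the state and a parameter, with $r\ge1$. Let $\Sigma$ be a closed invariant submanifold of $X_0$. Suppose its normal bundle is contracted at an exponential rate larger than $r$ times a bound on the tangential rates. Then, for small $\lambda$, there is a unique nearby invariant graph over $\Sigma$. It is asymptotically stable, and is $C^r$ jointly in the base point and $\lambda$.

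**(F2) Center manifolds** [18], [19]. Consider a smooth system $\dot y=f_1(y,x)$, $\dot x=-x+f_2(y,x)$, where $f_1,f_2$ and their first derivatives vanish at $0$. For every $r$, it has a local $C^r$ invariant graph $x=h_c(y)$ tangent to the $y$-space. If a graph $x=h(y)$ with the same tangency satisfies the invariance equation up to $O(|y|^q)$, then $h_c-h=O(|y|^q)$. Near $0$, the system is topologically equivalent to the product of its restriction to the center manifold with $\dot x=-x$. The equivalence can be chosen to preserve parameters included in $y$.

## III. Main Results

Since $F_a\phi\to\operatorname{grad}\phi$ in $C^1$, a nondegenerate minimizer gives only a stable equilibrium. The costs below therefore have degenerate Hessians, which admissibility allows.

### A. Sinusoidal Dithers Near a Unique Minimizer

**Theorem 3.1.** *Let $n\ge3$. Fix a sinusoidal dither with regular phases and a point $z^*\in U$. Let*
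$$V(y,\zeta)=V^0(y)+\zeta V^1(y),\qquad (y,\zeta)\in\mathbb R^{n-1}\times\mathbb R,$$
*where $V^0,V^1:\mathbb R^{n-1}\to\mathbb R^n$ are smooth. Let $\mathcal K\subset\mathbb R^n$ be compact, $\ell\in\mathbb N$, and $\eta>0$.*

*Then there is an admissible cost with minimizer $z^*$ that equals a positive definite form, of some degree $D$, in a chart centered at $z^*$, and has the following property. For some $C>0$, some invertible affine map $\Psi$ of $\mathbb R^n$, and all sufficiently small $a>0$, the substitution $z=a\Psi(\sigma)$ turns (4) into*
$$\dot\sigma=Ca^{D-2}\,V_a(\sigma),\qquad\|V_a-V\|_{C^\ell(\mathcal K)}<\eta .$$

The choice $V(y,\zeta)=(W(y),-\lambda\zeta)$, with $\lambda>0$, places an arbitrary field $W$ on an attracting hyperplane. Thus every flow in dimension $n-1$ can be approximated inside the residual set.

**Example 3.1.** The Lorenz field
$$V(y_1,y_2,\zeta)=\big(10(y_2-y_1),\ 28y_1-y_2-y_1\zeta,\ y_1y_2-\tfrac83\zeta\big)$$
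is affine in $\zeta$. It has a trapping region containing hyperbolic horseshoes [20], [21], and these features survive $C^1$-small perturbations. Hence, on $\mathrm{SO}(3)$ or any other closed three-manifold, one admissible cost makes the average dynamics of [1] chaotic at every sufficiently small amplitude. Three is the least dimension in which a flow can have a horseshoe.

### B. Prescribed Drift and the Role of Curvature

We now consider three situations. Each has an order $k$ and a homogeneous polynomial $Q_z$ on $T_zM$.

| Case | Hypotheses | $k$ | $Q_z(x)$ |
|---|---|---|---|
| (C1) | The dither is symmetric. | 1 | $\int\langle x,v\rangle^4d\mu_z(v)$ |
| (C2) | The dither is isotropic and $\kappa_3\neq\kappa_2^2$. | 2 | $\mathrm{Ric}(x,x)$ |
| (C3) | The dither is isotropic, $\mathrm{Ric}=\lambda g$ with $\lambda$ constant, and $\Delta_xQ_z$ is a multiple of $\langle x,x\rangle$. | 3 | $\operatorname{tr}R_x^2$ |

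**Definition 3.1.** A subspace $L\subset T_zM$ is *free* if, for every nonzero $T\in L$, there is $y\in L^\perp$ with $\partial_TQ_z(y)\ne0$.

Freeness is an open condition on $(z,L)$. It is unchanged when a rotation-invariant polynomial is added to $Q_z$.

**Theorem 3.2.** *Assume one of (C1)–(C3). Let $\Sigma\subset U$ be a closed submanifold whose tangent spaces are free, and let $V$ be any smooth vector field on $\Sigma$. Let $H$ be a smooth positive definite form on the normal bundle, with constant trace if $k\ge2$.*

*Then there is $\phi\in C^\infty(M)$, with set of minimizers $\Sigma$ and normal Hessian $H$, such that the following holds. For all sufficiently small $a>0$, system (4) has an asymptotically stable invariant graph over $\Sigma$, which tends to $\Sigma$ as $a\to0$. The flow on this graph is*
$$\dot s=a^{2k}V_a(s),\qquad V_a\to V\ \text{ in }C^1(\Sigma).$$

If $V$ is structurally stable, for instance Anosov, the flow on the attractor is topologically equivalent to that of $V$ for all small $a$. Reducing the amplitude slows this motion but does not shrink it.

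**Remark 3.1.** For isotropic dithers, the proof shows that the drift of order $a^2$ is $-\frac{\kappa_2}2\operatorname{grad}\operatorname{tr}H$. This agrees with the preference for flat minima found in [7]. In case (C1), however, $H$ and $V$ can be chosen independently. Taking $V=\operatorname{grad}\operatorname{tr}H$ makes the algorithm drift toward *sharper* minimizers.

The next theorem returns to admissible costs. It needs a free subspace at only one point.

**Theorem 3.3.** *Assume one of (C1)–(C3), and suppose that $T_{z^*}M$ contains a free subspace of dimension $d+1$. Let $V$ be an odd polynomial vector field on $\mathbb R^{d+1}$ that is tangent to $\mathbb S^d$.*

*For every sufficiently large integer $\nu$, there is an admissible cost with minimizer $z^*$ such that, for all sufficiently small $a>0$, system (4) has an asymptotically stable invariant $d$-sphere at distance of order $a^{1/\nu}$ from $z^*$. After rescaling space and time, the vector field on this sphere converges to $V$ in $C^1$ as $a\to0$.*

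Such fields $V$ approximate any smooth field on a closed ball contained in an open hemisphere.

### C. Applications

One quartic governs both sinusoidal dithers and several standard manifolds.

**Lemma 3.4.** *Let $Q(x)=\sum x_i^4$ on $\mathbb R^n$, with $n\ge2d+1$. The $d$-dimensional subspaces that are not free form a closed semialgebraic subset of the Grassmannian of codimension greater than $d$.*

**Corollary 3.5.** *Let $\Sigma$ be a closed manifold of dimension $d\ge1$. In each setting below, $\Sigma$ has an embedding to which Theorem 3.2 applies. Hence every vector field on $\Sigma$ is the leading drift of some cost.*

1. *$M$ is arbitrary with $n\ge2d+1$, and the dither is sinusoidal with any phases. The frequencies are odd and satisfy no integer relation $\sum l_i\omega_i=0$ with $0<\sum|l_i|\le4$, for example $\omega_i=5^{i-1}$. Here $k=1$. The same holds for dithers with independent random signs, as in [22].*
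2. *$M=(\mathbb S^2)^m$ with $m\ge2d+1$, and the dither is any isotropic one. Here $k=3$.*
3. *$M=\mathrm{SO}(m)$ with a bi-invariant metric, $m\ge4d+2$ and $m\ne8$, and the dither is any isotropic one. Here $k=3$.*

**Example 3.2.** The uniform distribution on the sphere of radius $\sqrt n$ satisfies (C2), because $\kappa_3/\kappa_2^2=(n+2)/(n+4)$. Suppose that $\mathrm{Ric}$ has distinct eigenvalues at $z^*$, with orthonormal eigenvectors $e_i$. If $2(d+1)\le n$, the span of the vectors $e_{2i-1}+e_{2i}$, $i\le d+1$, is free: test with $y=e_{2i-1}-e_{2i}$. Theorem 3.3 therefore applies to every such metric.

## IV. Analysis and Proofs of Main Results

### A. Admissible Extensions

**Lemma 4.1.** *Let $n\ge2$, and let $\phi$ be smooth near the origin of a chart centered at $z^*$. Suppose that $\phi(0)=0$ and $d\phi_z(z)>0$ for small $z\ne0$. Then $\phi$ agrees near $z^*$ with an admissible cost whose minimizer is $z^*$.*

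**Proof:** Extend $\phi$ to a function that is positive on $M\setminus\{z^*\}$. There are no critical points in a punctured neighborhood of $z^*$. Hence a small perturbation supported away from $z^*$ makes all remaining critical points nondegenerate [23]. There are then finitely many of them, say $c_i$.

For small $\gamma\in(0,\phi_2)$, the set $\{\phi\le\gamma\}$ is a star-shaped closed disc in the chart, so its complement is connected. Choose distinct points $b_i$ with $\gamma<\phi(b_i)<\phi_2$. Compactly supported diffeomorphisms of a connected manifold of dimension at least two act transitively on tuples of distinct points. Thus some diffeomorphism $S$, supported in $\{\phi>\gamma\}$, exchanges $b_i$ and $c_i$ for every $i$.

The critical points of $\phi\circ S$ other than $z^*$ are the $b_i$. The pair $\{\mathrm{id},S\}$ has the required property for any $0<\delta<\min_i(\phi(c_i)-\phi(b_i))$. ∎

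### B. Proof of Theorem 3.1

For a unit vector $u\in\mathbb R^n$, let $\Pi=u^\perp$, and let $\bar\xi(t)$ be the orthogonal projection of $\xi(t)$ onto $\Pi$. For a polynomial $p$ on $\Pi$, define
$$\mathcal Mp(y):=\frac1{2\pi}\int_0^{2\pi}p(y+\bar\xi(t))\,\xi(t)\,dt\in\mathbb R^n,\qquad \mathcal Ep(y):=dp_y(y).$$
Let $j^K$ denote the Taylor polynomial of degree $K$ at the origin.

**Lemma 4.2.** *If $n\ge3$ and the phases are regular, there is $u$ such that, for every $K$, the map*
$$p\longmapsto(j^K\mathcal Mp,\ j^K\mathcal M\mathcal Ep)$$
*is onto the pairs of $\mathbb R^n$-valued polynomials of degree at most $K$.*

**Proof:** Shift time so that $\vartheta_n=0$, and put $t_l=\pi l/\omega_n$ for $0\le l<2\omega_n$.

*Step 1: Choice of $u$.* Consider the finitely many maps $\varsigma(t)=\pm t+2\pi l/\omega_n$ of $\mathbb R/2\pi\mathbb Z$, excluding the identity. None satisfies $\xi\circ\varsigma\equiv\xi$. A translation would contradict $\gcd(\omega_i)=1$, and a reflection would force $\dot\xi=0$ at a fixed point.

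Since $n\ge3$, we can choose $u\perp e_n$ so that the line $\mathbb Ru$ contains no vector $\dot\xi(t_l)$ and none of the curves $\xi\circ\varsigma-\xi$. Then $e_n\in\Pi$.

If $\dot{\bar\xi}(t)=0$, then $\dot\xi_n(t)=0$, so $t=t_l$ for some $l$. This was excluded, so $\bar\xi$ is an immersion. If $\bar\xi(t')=\bar\xi(t)$ with $t'\ne t$, then $\xi_n(t')=\xi_n(t)$, so $t'=\varsigma(t)$ for some $\varsigma$. Each analytic function $\bar\xi\circ\varsigma-\bar\xi$ is nonzero and has finitely many zeros. Thus $\bar\xi$ has only finitely many multiple points.

*Step 2: A symbol must vanish.* Suppose the map is not onto. Then there are $\mathbb R^n$-valued polynomials $A,B$, not both zero, such that
$$\int_0^{2\pi}\Big[\langle\xi(t),A(\partial)\rangle p+\langle\xi(t),B(\partial)\rangle\mathcal Ep\Big](\bar\xi(t))\,dt=0\tag{7}$$
for all polynomials $p$. By approximation, (7) holds for all smooth $p$.

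Let $m=\max\{\deg A,1+\deg B\}$, with $\deg0=-\infty$. The homogeneous parts $A_m$ and $B_{m-1}$ are not both zero. The order-$m$ symbol of the operator in brackets is
$$\mathsf s(t,y)=\langle\xi(t),A_m(y)\rangle+\langle\xi(t),y\rangle\,\langle\xi(t),B_{m-1}(y)\rangle,\qquad y\in\Pi.$$

Near a simple point $\bar\xi(t_*)$, the curve is a single embedded arc. Given $y\in\Pi$ orthogonal to $\dot{\bar\xi}(t_*)$, choose a function $f$ that vanishes on this arc and has gradient $y$ at $\bar\xi(t_*)$. Insert $p=\chi f^m$ in (7), with $\chi$ supported near that point. The integrand becomes $m!\,\chi\,\mathsf s(t,\operatorname{grad}f)$. Since $\chi$ is arbitrary, $\mathsf s(t_*,y)=0$. Because $\bar\xi$ is an immersion, continuity extends this to all $t_*$. Hence, for every $y\in\Pi$,
$$\mathsf s(t,y)=0\quad\text{at every critical point }t\text{ of }\langle\xi(\cdot),y\rangle.\tag{8}$$

*Step 3: Independence at the critical points.* For $y=e_n$, the critical points are the $t_l$, and they are nondegenerate. Up to nonzero factors, the $2n$ functions $\xi_i$ and $\xi_n\xi_i$ restrict on these points to
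$$1,\qquad\cos\omega_nt,\qquad\cos(\omega_it+\vartheta_i),\qquad\cos((\omega_n-\omega_i)t-\vartheta_i)\qquad(i<n).$$
On these $2\omega_n$ equally spaced points, the frequencies $0,\dots,\omega_n$ span mutually orthogonal spaces. The space of each intermediate frequency has dimension two and contains at most two of our functions. It contains two only when $\omega_i+\omega_j=\omega_n$. In that case they are independent, because $\vartheta_i+\vartheta_j\notin\pi\mathbb Z$. So all $2n$ functions are independent.

For $y\in\Pi$ near $e_n$, the critical points persist. The functions $\xi_i$ and $\langle\xi,y\rangle\xi_i$ remain independent on them. By (8), $A_m(y)=B_{m-1}(y)=0$ on an open subset of $\Pi$. This is a contradiction. ∎

**Proof of Theorem 3.1:** Identify $\mathbb R^{n-1}\times\mathbb R$ with $\Pi\oplus\mathbb Ru$. By polynomial approximation, we may assume that $V^0,V^1$ are polynomials of degree at most $d$. Put $K=2d+3$.

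*Step 1: A positive form with zero jets.* Choose $D_0$ so that the map in Lemma 4.2 is already onto on polynomials of degree at most $D_0$. Fix an even $D>D_0$. For $\deg p\le D$, let $\hat p(y,\zeta)=\zeta^Dp(y/\zeta)$ be the homogenization.

Choose $p_0$ of degree at most $D_0$ so that $|y|^D+p_0$ lies in the kernel of that map. Constants also lie in the kernel, since $\xi$ has mean zero. Adding a large constant gives a polynomial $p_*$ in the kernel for which $\hat p_*$ is positive definite.

*Step 2: Prescribing jets.* For $b>0$, consider the form $P(y+\zeta u)=\hat p(y,b\zeta)$ and its Euclidean average field
$$\Phi(w)=\frac1{2\pi}\int_0^{2\pi}P(w+\xi(t))\,\xi(t)\,dt.$$
At $w=y+b^{-1}(1+\tau)u$, this field equals
$$G(y,\tau)=\frac1{2\pi}\int_0^{2\pi}\hat p\big(y+\bar\xi(t),\,1+\tau+b\langle u,\xi(t)\rangle\big)\,\xi(t)\,dt.$$
The last expression is polynomial in $(y,\tau,b)$ and linear in $p$. Define
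$$J_bp=\big(j^KG(\cdot,0),\ j^K\partial_\tau G(\cdot,0)\big).$$
Euler's identity gives $J_0p=(j^K\mathcal Mp,\ j^K\mathcal M(Dp-\mathcal Ep))$. Thus $J_0$ is onto and $J_0p_*=0$. For small $b$, the maps $J_b$ have uniformly bounded right inverses.

Let $r>0$ be small and put $b=r^{d+1}$. The right side of
$$J_bp=-\big(r^{2d+3}V^0(\cdot/r),\ r^{d+1}V^1(\cdot/r)\big)$$
tends to zero with $r$. This equation therefore has solutions $p\to p_*$, and the corresponding form $P$ is positive definite for small $r$.

The coefficients of $G$ remain bounded. Every monomial that we have not prescribed is divisible by $\tau^2$ or has degree at least $2d+4$ in $y$. For $\sigma=y+\zeta u$, it follows that
$$\Phi(b^{-1}u+r\sigma)=G(ry,r^{d+2}\zeta)=-r^{2d+3}\big(V(\sigma)+O(r)\big)\tag{9}$$
in $C^\ell(\mathcal K)$. Fix $r$ so that the error in parentheses is smaller than $\eta/2$.

*Step 3: Passage to the manifold.* Take a chart centered at $z^*$ whose coordinate vectors equal the $E_i$ at $z^*$. Since $dP_z(z)=D\,P(z)>0$ for $z\neq0$, Lemma 4.1 extends $P$ to an admissible cost $\phi$. In this chart,
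$$a^{-1}\exp_{aw}\Big(a\sum\xi_iE_i\Big)=w+\xi+O(a),\qquad E_i(aw)=e_i+O(a).$$
By homogeneity, $F_a\phi(aw)=a^{D-1}(\Phi(w)+O(a))$ on compact sets, with all derivatives. The theorem follows from (9), with $\Psi(\sigma)=b^{-1}u+r\sigma$ and $C=r^{2d+2}$. ∎

### C. Proof of Theorem 3.2

Write $F_a^\flat\phi=\langle F_a\phi,\cdot\rangle$. We first separate an exact part of this one-form. The computation is the Riemannian form of the smoothing identity in [5], [6].

**Lemma 4.3.** *In cases (C2) and (C3), for small $a$,*
$$F_a^\flat\phi=d(\Lambda_a\phi)+\mathcal R_a\phi,$$
*where*
$$\Lambda_a\phi(z)=\int|v|^2w(av)\int_0^1\phi(\exp_z tav)\,\Theta_z(tav)\,t^{n-1}dt\,d\mu_z(v),$$
$$\mathcal R_a\phi(z)=\frac1a\int\phi(\exp_z av)\,e_z(av)\,\langle v,\cdot\rangle\,d\mu_z(v).$$
*Here $w=1$ in (C2), $w(v)=e^{\lambda|v|^2/6}$ in (C3), and*
$$e_z(v):=1-w(v)\Theta_z(v)=c_kQ_z(v)+O(|v|^{2k-1}),\qquad c_2=\tfrac16,\quad c_3=\tfrac1{180}.$$
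*Both $\Lambda_a\phi$ and $\mathcal R_a\phi$ are smooth and even in $a$, and $\Lambda_0\phi=\phi$.*

**Proof:** Let $r$ be smaller than the injectivity radius. At $y=\exp_zru$ with $|u|=1$, the differential of $z\mapsto\operatorname{dist}(z,y)$ is $-\langle u,\cdot\rangle$. The coarea formula gives
$$d_z\int_{B(z,r)}\phi\,d\mathrm{vol}=r^{n-1}\int_{|u|=1}\phi(\exp_zru)\,\Theta_z(ru)\,\langle u,\cdot\rangle\,du.$$
Write the ball integral in polar coordinates and take $r=a|v|$. Multiply by $|v|^2w(av)r^{-n}$, divide by the area of the unit sphere, and integrate over the law of $|v|$. This yields
$$d(\Lambda_a\phi)=\frac1a\int\phi(\exp_zav)\,w(av)\,\Theta_z(av)\,\langle v,\cdot\rangle\,d\mu_z,$$
which proves the decomposition. The expansion of $e_z$ follows from (2). The remaining claims follow from symmetry and $\int|v|^2d\mu=n$. ∎

Let $\Sigma\subset U$ be a submanifold, not necessarily compact, with normal spaces $N_s$. Use tubular coordinates $(s,x)$, $x\in N_s$, whose differential along $\Sigma$ is the identity. Let $v^\perp$ be the normal component of $v\in T_sM$. Consider costs
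$$\phi(s,x)=\tfrac12H_s(x,x)+\psi_s(x)+\sum_{j=2}^kf_j(s)|x|^{2j},\tag{10}$$
where $\psi_s$ is a cubic form on $N_s$.

By the implicit function theorem, there is a unique small $h(s,a)\in N_s$ such that $F_a^\flat\phi$ vanishes on the fibre directions at $\iota_a(s):=(s,h(s,a))$. This holds for small $a$, locally uniformly in $s$. The function $h$ is smooth and even in $a$. By (5), $h=a^2h_1+O(a^4)$, where
$$H(h_1,y)=-\frac16\int\nabla^3\phi(v,v,v)\,\langle v,y\rangle\,d\mu_s,\qquad y\in N_s.\tag{11}$$
Define the *drift form* $\mathcal D_a:=\iota_a^*F_a^\flat\phi$.

**Lemma 4.4.** *Suppose that all tangent spaces of $\Sigma$ are free, and that $\operatorname{tr}H$ is constant if $k\ge2$. For every smooth vector field $V$ on $\Sigma$, there are smooth $\psi$ and $f_j$ such that*
$$-F_a\phi(\iota_a(s))=a^{2k}V(s)+O(a^{2k+2}).\tag{12}$$

**Proof:** The covector $F_a^\flat\phi(\iota_a(s))$ vanishes on the fibre, the fibre is orthogonal to $\Sigma$ at $s$, and $h=O(a^2)$. It therefore suffices to obtain $\mathcal D_a=-a^{2k}\langle V,\cdot\rangle+O(a^{2k+2})$.

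Call a term *fixed* if it does not depend on $\psi$ or the $f_j$. Along $\Sigma$,
$$\tfrac16\nabla^3\phi(v,v,v)=\psi(v^\perp)+\text{fixed}.\tag{13}$$

*Case (C1).* Since $\phi\circ\iota_a=O(a^4)$, equations (5) and (13) give
$$\mathcal D_a=a^2(\beta+\mathcal B\psi)+O(a^4),\qquad(\mathcal B\psi)(T)=\int\psi(v^\perp)\langle v,T\rangle\,d\mu_s,$$
with $\beta$ fixed. For $\psi=\langle y,\cdot\rangle^3$, we have $(\mathcal B\psi)(T)=\frac14\partial_TQ(y)$. By freeness, no nonzero $T$ annihilates the image of the bundle map $\mathcal B$. So $\mathcal B$ is onto $T^*\Sigma$ and has a smooth right inverse. Choose $\psi$ with $\beta+\mathcal B\psi=-\langle V,\cdot\rangle$.

*Cases (C2) and (C3): the remainder.* Identify nearby tangent spaces by a local orthonormal frame. Taylor's formula gives
$$\phi(\exp_{\iota_a(s)}av)=\tfrac{a^2}2H(v^\perp,v^\perp)+a^3\Big(H(h_1,v^\perp)+\tfrac16\nabla^3\phi(v,v,v)\Big)+O(a^4).$$
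By (11) and (13), the coefficient of $a^3$ is
$$\psi(v^\perp)-\langle m_\psi,v\rangle+\text{fixed},\qquad m_\psi:=\int\psi(v^\perp)\,v^\perp d\mu_s.$$
The other factor in the integrand of $\iota_a^*\mathcal R_a\phi$ is
$$e_{\iota_a(s)}(av)\,\langle v,d\iota_aT\rangle=a^{2k-2}\Big(c_kQ(v)\langle v,T\rangle+a\cdot\text{fixed}+O(a^2)\Big).$$
Odd powers of $a$ vanish after integration and division by $a$. Hence
$$\iota_a^*\mathcal R_a\phi=a^{2k}(\beta+\mathcal B\psi)+O(a^{2k+2}),\tag{14}$$
where $\beta$ is fixed and
$$(\mathcal B\psi)(T)=c_k\int\big(\psi(v^\perp)-\langle m_\psi,v\rangle\big)\,Q(v)\,\langle v,T\rangle\,d\mu_s.$$

Take $\psi=\langle y,\cdot\rangle^3$, where $y$ is a unit normal vector. Then $m_\psi=3\kappa_2y$. Put $Y=\langle y,Z\rangle$. Since $T\perp y$, Gaussian integration by parts gives
$$\mathbb E[YQ\langle Z,T\rangle]=\mathbb E[\partial_y\partial_TQ],\qquad
\mathbb E[(Y^3-3Y)Q\langle Z,T\rangle]=\mathbb E[\partial_y^3\partial_TQ].$$
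By (6),
$$(\mathcal B\psi)(T)=c_k\Big(\kappa_{k+1}\mathbb E[\partial_y^3\partial_TQ]+3(\kappa_{k+1}-\kappa_2\kappa_k)\,\mathbb E[\partial_y\partial_TQ]\Big).$$
In (C2) the first expectation vanishes, since $Q$ is quadratic. In (C3) the second equals $\frac12\partial_y\partial_T\Delta Q=0$. Therefore
$$(\mathcal B\psi)(T)=\begin{cases}\frac12(\kappa_3-\kappa_2^2)\,\partial_TQ(y)&\text{in (C2)},\\[2pt] \frac1{30}\kappa_4\,\partial_TQ(y)&\text{in (C3)}.\end{cases}$$
Again $\mathcal B$ is onto, and we choose $\psi$ with $\beta+\mathcal B\psi=-\langle V,\cdot\rangle$.

*Cases (C2) and (C3): the exact part.* Expand
$$\Lambda_a\phi\circ\iota_a=\sum_{j=1}^ka^{2j}u_j+O(a^{2k+2}).$$
The first coefficient is
$$u_1=\frac1{2(n+2)}\int|v|^2H(v^\perp,v^\perp)\,d\mu_s=\frac{\kappa_2}2\operatorname{tr}H,$$
which is constant.

Now add $f(s)|x|^{2j}$ to the cost, with $j\ge2$. At distance $O(a^2)$ from $\Sigma$, this changes $F_a\phi$ by $O(a^{2j-1})$. Hence it changes $h$ by $O(a^{2j-1})$. The fibre derivative of $\Lambda_a\phi$ there is $O(a^2)$, so the displacement of $h$ contributes only $O(a^{2j+1})$ to $\Lambda_a\phi\circ\iota_a$. The total change is
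$$a^{2j}\,\frac{f(s)}{n+2j}\int|v|^2|v^\perp|^{2j}d\mu_s+O(a^{2j+1}).$$
The integral is positive. We can therefore choose $f_2,\dots,f_k$ successively to make $u_2=\dots=u_k=0$. These choices do not affect the leading term of (14). Lemma 4.3 now gives the required drift form. ∎

**Proof of Theorem 3.2:** Take the cost from Lemma 4.4 on a thin tube, and extend it to be positive on $M\setminus\Sigma$. Write $X_a=-F_a\phi$ in the coordinates $(s,x')$, where $x'=x-h(s,a)$. By (12), $X_a=a^{2k}Y_a$ on $\{x'=0\}$, where $Y_a$ is smooth in $a$ and $Y_0=V$. Extend $Y_a$ smoothly to the tube and introduce an independent parameter $\lambda'$:
$$X_{a,\lambda'}=X_a+(\lambda'-a^{2k})Y_a.$$

The field $X_{0,0}=-\operatorname{grad}\phi$ has $\Sigma$ as a normally attracting manifold of equilibria. By (F1) with $r=3$, the field $X_{a,\lambda'}$ has an asymptotically stable invariant graph over $\Sigma$. Let $\dot s=f(s,a,\lambda')$ be the flow on it.

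For $\lambda'=0$, the zero section consists of equilibria. By uniqueness it is the invariant graph, so $f(s,a,0)=0$. The linearization of $X_{0,0}$ along $\Sigma$ takes values in the normal spaces, so $\partial_{\lambda'}f(s,0,0)=V(s)$. Thus $f/\lambda'\to V$ in $C^1$ as $(a,\lambda')\to0$. Setting $\lambda'=a^{2k}$ recovers (4) and proves the theorem. ∎

### D. Proof of Theorem 3.3

Multiply the homogeneous parts of $V$ by powers of $|s|^2$. This makes $V$ homogeneous of some odd degree $m$ without changing it on $\mathbb S^d$, and then $\langle V(s),s\rangle\equiv0$. Put
$$W(s)=V(s)+|s|^{m-1}s,\qquad q=2k\nu+m+1,$$
where $\nu\ge2$ and $2\nu>m$. The integer $q$ is even.

Let $\Sigma$ be a small disc through $z^*$ tangent to the free subspace. Choose coordinates $s\in\mathbb R^{d+1}$ that are centered and orthonormal at $z^*$, and trivialize the normal bundle. By openness, all tangent spaces of $\Sigma$ are free. Let $\phi_0$ be the cost given by Lemma 4.4 for the field $W$ and $H=\langle\cdot,\cdot\rangle$. Define
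$$\phi=\phi_0+|s|^q/q.$$
Its radial derivative is $|x|^2+|s|^q+O(|x|^3)$, so Lemma 4.1 gives an admissible extension.

Write $a=\rho^\nu$ and append the equation $\dot\rho=0$. Let $\mathcal O_q$ denote a term of size $O(|(s,\rho)|^q)$. Evaluate the vector field on the graph $x=h(s,a)$ associated with $\phi_0$. The error $O(a^{2k+2})$ in (12) is $\mathcal O_q$ because $2\nu>m$. The difference between $F_a(|s|^q)$ and $\operatorname{grad}|s|^q$ is $O\big(a^2(|s|+|a|)^{q-3}\big)$, which is $\mathcal O_q$ because $\nu\ge2$. Hence, on this graph,
$$\dot s=\rho^{2k\nu}W(s)-|s|^{q-2}s+\mathcal O_q,\qquad\dot x=\mathcal O_q.\tag{15}$$

Since $\partial_sh=O(a^2)$, the graph satisfies the invariance equation up to $\mathcal O_q$. By (F2), there is a center manifold of class $C^{q+3}$ that differs from it by $\mathcal O_q$. The reduced equation therefore has the form of the first equation in (15).

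Substitute $s=\rho\sigma$ and divide the resulting field by $\rho^{q-2}$. By Taylor's theorem, we obtain a family that is $C^3$ in $(\sigma,\rho)$, including at $\rho=0$. At $\rho=0$ it is
$$\dot\sigma=V(\sigma)+\big(|\sigma|^{m-1}-|\sigma|^{q-2}\big)\sigma.$$
The unit sphere is invariant, carries the field $V$, and has normal contraction rate $2k\nu$. The tangential rates do not depend on $\nu$. For large $\nu$, (F1) with $r=2$ gives a nearby asymptotically stable invariant sphere for every small $\rho>0$. The field on it converges to $V$ in $C^1$. By the last assertion of (F2), this sphere is asymptotically stable for (4). ∎

### E. Proofs of the Applications

**Proof of Lemma 3.4:** Put $c=n-d$, so that $c>d$. Failure of freeness is a rank condition, and so defines a closed semialgebraic set.

If $L$ is not free, there is $T\ne0$ such that
$$\sum_iT_ix_i=\sum_iT_ix_i^3=0\qquad\text{for all }x\in N:=L^\perp.\tag{16}$$
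Let $I$ be the support of $T$ and put $b=|I|$. Let $W$ be the projection of $N$ to $\mathbb R^I$, and put $w=\dim W$.

Discard the coordinates that vanish identically on $W$, and choose $x\in W$ with all remaining coordinates nonzero. Polarizing the cubic identity shows that $W$ is totally isotropic for the nondegenerate form $\sum T_ix_iy_iy_i'$. Hence $2w\le b\le n<2c$.

For fixed $I$, the condition that the projection have rank $w$ has codimension $(c-w)(b-w)$. If $b>2w$, this is at least $(c-w)(w+1)\ge c$.

If $b=2w$, then $w\ge1$, and the codimension is at least $c-1$. In this case (16) further confines $W$ to a proper algebraic subset of its Grassmannian. Indeed, the subspace $\{x_{2i}=2x_{2i-1},\ i\le w\}$ admits no nonzero $T$. Since $N\mapsto W$ is a submersion on the stratum of rank $w$, the total codimension is again at least $c$. There are finitely many pairs $(I,w)$, which proves the lemma. ∎

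**Proof of Corollary 3.5:** Consider a manifold of dimension at least $2d+1$ with a frame in which $Q=\alpha\sum x_i^4+\alpha'|x|^4$, where $\alpha\ne0$. By Lemma 3.4, Whitney's embedding theorem and jet transversality [23], a generic embedding of $\Sigma$ has only free tangent spaces.

In setting 1, odd frequencies give $\xi(t+\pi)=-\xi(t)$, so the dither is symmetric. The nonresonance condition makes its moments of order at most four equal to those obtained from independent uniform phases. Thus $Q=3|x|^4-\frac32\sum x_i^4$. Independent signs give $Q=3|x|^4-2\sum x_i^4$.

In settings 2 and 3, we embed $\Sigma$ in a flat torus in $M$. A subspace that is free for the restriction of $Q$ to the tangent space of the torus is also free for $Q$.

On $(\mathbb S^2)^m$, we have $\mathrm{Ric}=g$, $Q=\sum|x_i|^4$ and $\Delta Q=16|x|^2$, so (C3) holds. On the product of the equators, $Q=\sum x_i^4$.

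On $\mathrm{SO}(m)$ with $m\ge6$, the Lie algebra is simple. The invariant quadratic forms $\mathrm{Ric}$ and $\Delta Q$ are therefore multiples of the metric, so (C3) holds. We have $R_x=-\frac14\operatorname{ad}_x^2$. On a maximal torus, the roots are $\pm x_i\pm x_j$, together with $\pm x_i$ when $m$ is odd. Summing their fourth powers gives
$$16\,Q(x)=2(m-8)\sum x_i^4+12\Big(\sum x_i^2\Big)^2.$$
The torus has dimension $\lfloor m/2\rfloor\ge2d+1$, which completes the proof. ∎

## V. Conclusions and Outlook

Practical stability is compatible with arbitrarily complicated average dynamics near the minimizers. Sinusoidal dithers produce such dynamics through their shape, and isotropic dithers can produce them through curvature. They persist for a fixed cost as the amplitude tends to zero, and for admissible costs they lie where synergistic switching is inactive. For isotropic dithers there is a remedy that needs no knowledge of the cost. By the computation in Lemma 4.3 with $w=1$, multiplying each measurement by $\Theta_z(av)$ makes the average field an exact gradient.

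Some questions remain open. Theorem 3.1 does not cover $n=2$, and we do not know whether nonlinear coordinates can remove its restriction on the last variable. Our results transfer to the oscillatory dynamics (3) on bounded time intervals by averaging. A description of the invariant sets of (3) at a fixed dither frequency would require further analysis.
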